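\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Ai}{\operatorname{Ai}}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\Box$\medskip}

\begin{document}

\title{Asymptotic Integral Kernel of Random Normal Matrices:\\
the Optimal Sector for a Class of Radial Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study, at macroscopic separations and with relative error, the integral kernel
$K_N(z,w)$ of the eigenvalue distribution
\[
P_N(z_1,\dots,z_N)=Z_N^{-1}e^{-N\sum_iV(z_i)}\prod_{i<j}|z_i-z_j|^2 .
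\]
The potential is radial and confining, and $|z|^2\Delta V$, as a function of $|z|^2$, is
assumed to continue analytically with positive real part to a sector of half--opening
$\pi/\alpha$. This covers every positive combination of powers $|z|^{\alpha_k}$ with
$0<\alpha_k\le\alpha$. Let $\tau=\min(\pi/\alpha,\pi)$ and $\kappa<1$. For
$|\arg z\bar w|\le\kappa\tau$, at bulk radii above the microscopic scale, we expand the
kernel to all orders, with an error bound whose constant depends on $\kappa$ alone. For
fixed $V$ we find where in the sector the bulk formula is asymptotically correct. The angle
$\tau$ is optimal for the class. At a zero of the continued density on a bounding ray, if
$\alpha>1$ and the edge terms are smaller, the formula is replaced by Fock's diffraction
integral.
\end{abstract}

\section{Introduction and statement of the main results}

Ginibre \cite{Gi} found that the eigenvalues of a complex Gaussian matrix form a
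determinantal point field whose kernel is a partial sum of the exponential series. Ensembles
of random normal matrices \cite{CZ} keep this structure for a general potential $V$. Their
$n$--point functions are $\det(K_N(z_i,z_j))_{i,j=1}^n$, so that $-|K_N(z,w)|^2$ is the
truncated two--point function. For a radial potential we write
\[
V(z)=\varphi(\log|z|^2),\qquad \zeta=z\bar w=e^u,\qquad u=x+iy,\quad |y|\le\pi .
\]
The monomials are then orthogonal, with $\|z^{j-1}\|^2=\pi M(j)$ in $L^2(e^{-NV}d^2z)$, and
\begin{gather}
K_N(z,w)=\frac{S_N(u)}{\pi\zeta}\,e^{-N(V(z)+V(w))/2},\label{K}\\
S_N(u)=\sum_{j=1}^N\frac{e^{ju}}{M(j)},\qquad
M(s)=\int_{\mathbb R}e^{st-N\varphi(t)}dt .\label{S}
\end{gather}
If $\varphi$ is analytic, continuation of the limiting density off the diagonal suggests the
\emph{bulk formula}
\begin{equation}
S_N(u)=N\varphi''(u)\,e^{N\varphi(u)}\bigl(1+E_N(\zeta)\bigr),\label{bulk}
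\end{equation}
which we take as the definition of $E_N$. For $y\ne0$ the main term is exponentially smaller
than the largest summand in the bulk, so a bound on $E_N$ has to account for almost complete
cancellation.

Veneziani, Pereira and Marchetti \cite{VPM} considered $V=|z|^\alpha$. With
$\zeta=Z\bar WN^{-2(1-\delta)/\alpha}$, $0<\delta\le1$, their main theorem gives
$E_N=O(N^{-\delta/2})$ for $|\zeta|<(2/\alpha)^{2/\alpha}$ and $\arg\zeta=O(N^{-1/2})$; the
modulus $|Z\bar W|$ is held fixed in the proof. They expected the formula to persist, at small
radii, in sectors of any opening below $4\pi/\alpha$.

Much is now known for general potentials. Bulk asymptotics near the diagonal are in
\cite{AHM}. For analytic weights, Rouby, Sj\"ostrand and V\~u Ng\d{o}c \cite{RSV} and Deleporte
\cite{De} obtained the Bergman kernel with exponentially small error (see also \cite{DHS}).
This controls the relative error in a small neighbourhood of the diagonal, whose size is not
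specified. The edge was treated by Hedenmalm and Wennman \cite{HW}, with exponentially small
errors for the orthogonal polynomials in \cite{Add}. Ameur and Cronvall \cite{AC} found
Szeg\H{o} type asymptotics along the edge and outside it, and \cite{ACC} deals with radial gaps.
To our knowledge, the actual macroscopic domain of (\ref{bulk}) has been identified only in
solvable models, through results such as those of Szeg\H{o} \cite{Sz} on the exponential series
and of Edrei, Saff and Varga \cite{ESV} on Mittag--Leffler functions.

The present work determines this domain, within an explicit sector, for the following class.

\begin{definition}\label{class}
For $\alpha>0$, the class $\mathcal V_\alpha$ consists of the potentials
$V(z)=\varphi(\log|z|^2)$ such that $(i)$ $\varphi$ is real on $\mathbb R$ and holomorphic in
the strip $|\Im u|<\pi/\alpha$, where $\Re\varphi''>0$; $(ii)$ $\varphi'(-\infty)\le0$ and
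$\varphi'(+\infty)>1$.
\end{definition}

The class contains all sums $\sum c_k|z|^{\alpha_k}$ with $c_k>0$ and $0<\alpha_k\le\alpha$,
among them the polynomial potentials of \cite{CZ} of degree at most $\alpha$. It also contains
$c\log(1+|z|^\alpha)$ for $c>2/\alpha$, and it is stable under adding $-c\log|z|$, $c>0$.

Let $x_1$ solve $\varphi'(x_1)=1$. Let $x_0$ solve $\varphi'(x_0)=0$, with $x_0=-\infty$ if there
is no solution. The eigenvalues fill the disc or annulus $x_0\le\log|z|^2\le x_1$. The index
$\nu$ always runs over the \emph{edges}, that is, over those $\nu\in\{0,1\}$ with $x_\nu$ finite.
Put
\begin{gather*}
\tau=\min(\pi/\alpha,\pi),\qquad \Lambda(x)=N\tau^2\varphi''(x),\\
\ell_\nu(u)=\varphi(x_\nu)+\nu(u-x_\nu),\qquad d_\nu(u)=\Re\bigl(\varphi(u)-\ell_\nu(u)\bigr).
\end{gather*}
Up to a constant, $\Lambda$ is the number of eigenvalues that the limiting density assigns to
a box of side $\tau$ in logarithmic coordinates. Our main result is an inequality valid for
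each $N$.

\begin{theorem}\label{main}
There are universal polynomials $b_1,b_2,\dots$ in
$1/\varphi''(u),\varphi'''(u),\varphi^{(4)}(u),\dots$ and, for each $0<\kappa<1$, a constant $C$
depending only on $\kappa$, with the following property. Let $\alpha>0$,
$V\in\mathcal V_\alpha$ and $N,m\ge1$. If
\[
x_0<x<x_1,\qquad |y|\le\kappa\tau,\qquad \Lambda(x)\ge1,
\]
then $|b_k(u)|N^{-k}\le C^{k+1}k!\,\Lambda(x)^{-k}$ for all $k$, and
\begin{equation}
\Bigl|E_N(\zeta)-\sum_{k=1}^{m-1}\frac{b_k(u)}{N^k}\Bigr|
\le\frac{C^{m+1}m!}{\Lambda(x)^m}
+C\sum_\nu\frac{\varphi''(x_\nu)}{\varphi''(x)}\,e^{-Nd_\nu(u)} .\label{E}
\end{equation}
\end{theorem}

\begin{remark}\label{opt}
Taking $m=\max(1,\lfloor\Lambda(x)/(eC)\rfloor)$ makes the first term on the right of (\ref{E})
exponentially small in $\Lambda(x)$. Since $C$ depends on $\kappa$ alone, $\zeta$, $\alpha$ and
$V$ may all vary with $N$.
\end{remark}

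The exponents $d_\nu$ are the true ones.

\begin{theorem}\label{exact}
Fix $V\in\mathcal V_\alpha$, and let $\chi$ be the indicator function of $(x_0,x_1)$. Uniformly
on compact subsets of $\{x\in\mathbb R,\ 0<|y|<\tau\}$,
\begin{align}
S_N(u)={}&\chi(x)\,N\varphi''(u)e^{N\varphi(u)}\bigl(1+O(1/N)\bigr)\notag\\
&+\sum_\nu(2\nu-1)\sqrt{\frac{N\varphi''(x_\nu)}{2\pi}}\,
\frac{e^{N\ell_\nu(u)}}{1-e^{x_\nu-u}}\bigl(1+O(1/N)\bigr).\label{three}
\end{align}
At a point $u\ne x_0,x_1$ with $|y|<\tau$, we have $E_N(\zeta)\to0$ if and only if
$x_0<x<x_1$ and $d_\nu(u)\ge0$ for every edge $\nu$.
\end{theorem}

For the potentials of \cite{VPM} we obtain the following.

\begin{corollary}\label{power}
Let $V=|z|^\alpha$ and $Y=\frac\alpha2\zeta^{\alpha/2}$, with $\zeta\neq0$ and the principal
branch.

$(i)$ If $|Y|<1$, $|\arg\zeta|\le\kappa\tau$ and $n:=\min(1,\alpha^2)N|\zeta|^{\alpha/2}\ge1$,
then
\[
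|E_N(\zeta)|\le Ce^{-cn}+C|Y|^{-1}\bigl|Ye^{1-Y}\bigr|^{2N/\alpha},
\]
where $C,c>0$ depend only on $\kappa\in(0,1)$.

$(ii)$ For fixed $\zeta$ with $|\arg\zeta|<\tau$ and $Y\ne1$, we have $E_N(\zeta)\to0$ if and
only if $|Y|<1$ and $|Ye^{1-Y}|\le1$.

$(iii)$ Let $\alpha>1$, $\alpha\ne2$. For fixed $\zeta$ with $|Y|<1/e$ and
$\pi/\alpha<|\arg\zeta|<\min(3\pi/\alpha,\pi)$, the error $|E_N(\zeta)|$ grows exponentially.
\end{corollary}

\begin{remark}
For fixed $|Z\bar W|$, part $(i)$ replaces the error $O(N^{-\delta/2})$ of \cite{VPM} by
$O(e^{-cN^\delta})$. It does so for $|\arg\zeta|\le\kappa\tau$ when $\delta<1$, and on compact
parts of this sector inside the curve $|Ye^{1-Y}|=1$ when $\delta=1$. By $(iii)$, the opening
$4\pi/\alpha$ expected in \cite{VPM} is too large for $\alpha>1$, $\alpha\ne2$; the correct one
is $2\pi/\alpha$. The curve in $(ii)$ is the classical one of \cite{Sz,ESV}, and $(iii)$ follows
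from the known asymptotics of the Mittag--Leffler function.
\end{remark}

The failure in $(iii)$ comes from the origin, where $\Delta V$ vanishes or blows up. The formula
can also break down when $V$ is analytic and strictly subharmonic on the whole support of the
eigenvalues. Let $-\mathfrak a_1>-\mathfrak a_2>\cdots$ be the zeros of the Airy function.

\begin{theorem}\label{caustic}
Fix $\alpha>1$ and $V\in\mathcal V_\alpha$. Suppose that $\varphi$ extends holomorphically to a
neighbourhood of $u_*=x_*+i\pi/\alpha$, where
\[
x_0<x_*<x_1,\qquad\varphi''(u_*)=0,\qquad
\Re\varphi(u_*)>\max\bigl(\inf_{\mathbb R}\varphi,\ \ell_1(x_*)\bigr).
\]
Then $\varphi'''(u_*)=i\beta$ with $\beta>0$. Put $\varepsilon=(2/(\beta N))^{1/3}$ and
$\ell_*(u)=\varphi(u_*)+\varphi'(u_*)(u-u_*)$.

$(i)$ For $u=u_*+\varepsilon v$, locally uniformly in $v\in\mathbb C$,
\begin{equation}
\lim_{N\to\infty}\varepsilon^2e^{-N\ell_*(u)}S_N(u)
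=\frac1{2\pi}\int_{\mathbb R}\frac{e^{pv}}{\Ai(ip)}\,dp .\label{fock}
\end{equation}

$(ii)$ For $u=u_*+i\vartheta$, with $\vartheta>0$ fixed and small enough,
\begin{equation}
\log|S_N(u)|=N\Re\ell_*(u)-\mathfrak a_1\vartheta\,(\beta N/2)^{1/3}+o(N^{1/3}).\label{creep}
\end{equation}
At such points $S_N$ is exponentially smaller than the bulk term and exponentially larger than
the edge terms of (\ref{three}).
\end{theorem}

The integral in (\ref{fock}) is, up to a change of variables, the one found by Fock \cite{Fo}
for diffraction by a convex body. It also occurs in Groeneboom's work on Brownian motion with
parabolic drift \cite{Gr}. The next corollary shows that a zero of $\Re\varphi''$ is enough to
produce it, after symmetrizing the potential.

\begin{corollary}\label{sym}
Let $\alpha>1$ and $V\in\mathcal V_\alpha$, with $\varphi'(+\infty)=\infty$. Suppose that $\varphi$
extends holomorphically near $u_*=x_*+i\pi/\alpha$ and that $\Re\varphi''(u_*)=0$. Then, for all
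small $\mu>0$, the potential
\[
\mu\bigl(V(z)+V(e^{x_*}/\bar z)\bigr)+\log|z|
\]
satisfies the hypotheses of Theorem \ref{caustic} at $u_*$. In particular, this holds for
$\mu(|z|^\alpha+|z|^{-\alpha})+\log|z|$.
\end{corollary}

Thus the angle $\tau$ in Theorems \ref{main} and \ref{exact} cannot be increased for any
$\alpha>1$, while for $\alpha\le1$ the sector is already the whole slit plane. This optimality
concerns the class. For an individual potential, such as $|z|^2$, the formula may hold in a wider
sector, and we do not describe the kernel outside the sector in general.

The proofs combine contour summation of Abel--Plana type \cite{Ol} with steepest descents. Kiro
and Sodin \cite{KS} applied this combination to series of reciprocal moments, under hypotheses
on the moment function itself. Christ \cite{Ch} showed that complex zeros of the moment function
obstruct off--diagonal decay. What we add is that the single condition $\Re\varphi''>0$ gives a
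zero--free region for $M$, global descent contours for both $M$ and $S_N$, and distortion bounds
that do not depend on the potential.

Sections \ref{ens} and \ref{est} contain the preliminary estimates. The three theorems are proved
in Sections \ref{P1}, \ref{P2} and \ref{P3}, and the corollaries in the appendices.

\section{Ensembles defined by the class $\mathcal V_\alpha$}\label{ens}

We write $\Phi=N\varphi$ and $I=\Phi'(\mathbb R)$, an open interval containing $(0,N]$. By the
\emph{strip} we mean the set of $\xi=t+i\eta$ with $|\eta|<\tau$. Fix $0<\kappa'<1$ and put
$\theta=\kappa'\tau$. In Sections \ref{ens}--\ref{P1}, the positive constants $C$, $c$ and those
implied by $\asymp$ depend only on $\kappa'$, unless stated otherwise. We often use $\tau\le\pi$.

\begin{lemma}\label{dist}
For $|\eta|\le\theta$ and $t,t'\in\mathbb R$,
\begin{equation}
\Re\Phi''(\xi)\asymp|\Phi''(\xi)|\asymp\Phi''(t),\qquad
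\Phi''(t')\le e^{C|t-t'|/\tau}\Phi''(t).\label{harnack}
\end{equation}
The map $\Phi'$ is injective in the strip. The function $t\mapsto\Re\Phi'(t+i\eta)$ is an increasing
bijection of $\mathbb R$ onto $I$, and its limits at $\pm\infty$ are uniform in $|\eta|\le\theta$.
\end{lemma}

\begin{proof}
The harmonic function $\arg\Phi''$ vanishes on $\mathbb R$ and is bounded by $\pi/2$ in modulus.
The Phragm\'en--Lindel\"of principle gives $|\arg\Phi''(\xi)|\le\pi|\eta|/(2\tau)$. The interior
gradient estimate gives $|(\log\Phi'')'|\le C/\tau$ for $|\eta|\le\theta$. These two bounds imply
(\ref{harnack}). A difference quotient of $\Phi'$ is an average of $\Phi''$ over a segment, so it
does not vanish.

If an endpoint of $I$ is infinite, then $\int\Phi''$ diverges at the corresponding end of
$\mathbb R$, and so does $\int\Re\Phi''(t+i\eta)dt$, uniformly in $\eta$. If it is finite, then
$\Phi''$ is integrable at that end and tends to zero by (\ref{harnack}). In that case
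$|\Phi'(t+i\eta)-\Phi'(t)|\le C\tau\Phi''(t)\to0$.
\end{proof}

Since $\kappa'$ is arbitrary, for $\sigma\in I$ and $|\eta|<\tau$ there is a unique
$\xi=t+i\eta$ with $\Re\Phi'(\xi)=\sigma$. We use $(\sigma,\eta)$ as coordinates and write
\[
s=s(\sigma,\eta)=\Phi'(\xi)=\sigma+i\omega .
\]
Let $t_\sigma$ be the real solution of $\Phi'(t_\sigma)=\sigma$. At fixed $\sigma$ we have
$d\xi=i\,d\omega/\Phi''(\xi)$. So $\omega$ increases with $\eta$ and has the sign of $\eta$, and for
$|\eta|\le\theta$ Lemma \ref{dist} gives
\begin{equation}
|t-t_\sigma|\le C\tau,\qquad \partial_\eta\omega\asymp\Phi''(t)\asymp\Phi''(t_\sigma).\label{vert}
\end{equation}

Given $u=x+iy$, define
\[
H(\sigma,\eta)=\Re\Phi(\xi)+\sigma(x-t),\qquad T(a)=\Phi(a)+\Phi'(a)(x-a)\quad(a\in\mathbb R).
\]
A direct computation shows that
\begin{equation}
\Re\bigl(\Phi(\xi)+s(u-\xi)\bigr)=H-\omega(y-\eta),\qquad
\partial_\sigma H=x-t,\qquad\partial_\eta H=-\omega .\label{H}
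\end{equation}
By (\ref{vert}) and (\ref{H}),
\begin{equation}
H(\sigma,\eta)\le H(\sigma,0)-c\,\Phi''(t_\sigma)\eta^2\quad(|\eta|\le\theta),
\qquad H(\sigma,0)=T(t_\sigma).\label{Hv}
\end{equation}
The function $T$ increases on $(-\infty,x]$ and decreases on $[x,\infty)$. At fixed $\eta$,
\begin{equation}
H=\Re\Phi(x+i\eta)-q_\eta(t),\qquad
q_\eta(t)=\int_x^t(t'-x)\Re\Phi''(t'+i\eta)\,dt'\ge0 .\label{Hh}
\end{equation}

\begin{lemma}\label{arc}
Let $\Lambda(x)\ge1$, $|\eta|\le\theta$ and $J=[x-\rho'\tau,x+\rho'\tau]$ with $0<\rho'\le1$. With
constants that may also depend on $\rho'$, we have $q_\eta\ge c\Lambda(x)$ outside $J$, and
\[
\int_{\mathbb R\setminus J}(\Phi'')^{3/2}e^{-q_\eta}dt\le C\Phi''(x)e^{-c\Lambda(x)},\qquad
\int_{J'}(\Phi'')^{3/2}e^{-q_\eta}dt\le C\Phi''(x)\sup_{J'}e^{-q_\eta}
\]
for every interval $J'\subset J$.
\end{lemma}

\begin{proof}
Write $q=q_\eta$ and let $t\notin J$. Restricting the integral in (\ref{Hh}) to its first or last
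piece of length $\rho'\tau/2$ gives $q(t)\ge c\Lambda(x)$ and $q(t)\ge c\Lambda(t)$. Also
$|q'(t)|\ge c\tau\Phi''(t)$. Hence $\Phi''(t)^{3/2}\le C\tau^{-2}q^{1/2}|q'|$. The first bound
follows on taking $q$ as the variable of integration, because $\tau^{-2}\le\Phi''(x)$. For the
second, let $\hat t$ be the point of $\overline{J'}$ nearest to $x$. On $J'$ we have
$q(t)\ge q(\hat t)+c\Phi''(x)(t-\hat t)^2$ and $\Phi''(t)\asymp\Phi''(x)$.
\end{proof}

\section{Integral kernel and various estimates}\label{est}

The function $M$ is holomorphic for $\Re s\in I$. Put
\[
f(s)=\frac{e^{su}}{M(s)},\qquad W(a)=\Phi''(a)e^{T(a)},
\]
with $1/M(j)=0$ at integers where the integral defining $M$ diverges. The first estimate uses no
cancellation.

\begin{lemma}\label{tail}
If $\Lambda(a)\ge1$, then $\sum_{j\in\mathbb Z}e^{ja}/M(j)\le C\Phi''(a)e^{\Phi(a)}$. Consequently
\[
\sum_{j\le\Phi'(a)}|f(j)|\le CW(a)\ \text{ if }a\le x,\qquad
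\sum_{j\ge\Phi'(a)}|f(j)|\le CW(a)\ \text{ if }a\ge x .
\]
\end{lemma}

\begin{proof}
Let $h=\Phi''(a)^{-1/2}\le\tau$. On $[a-h,a+h]$ the function $\Phi$ exceeds its tangent at $a$ by at
most $C$. Therefore $M(j)\ge ch\,e^{ja-\Phi(a)}e^{|j-\Phi'(a)|h/2}$. Summing the reciprocals gives the
first claim, since $h\le\pi$. In the other two sums, $e^{jx}\le e^{ja}e^{\Phi'(a)(x-a)}$.
\end{proof}

Next comes the analytic form of Laplace's method (cf.\ \cite{Sj}). We include the proof to show
the uniformity.

\begin{lemma}\label{laplace}
For $D\ge1$ there are $\rho\in(0,1)$ and $C,c>0$, depending only on $D$, such that the following
holds. Let $p$ and $g$ be holomorphic in the unit disc, with $|p|\le D$, $p(0)=p'(0)=0$,
$\Re p''(0)\ge1/D$ and $|g|\le1$. Then $\Re p(\pm\rho)\ge c$ and, for $\lambda\ge1$ and $m\ge0$,
\[
\Bigl|\sqrt{\frac{\lambda p''(0)}{2\pi}}\int_{-\rho}^{\rho}e^{-\lambda p}g\,dv
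-\sum_{k<m}\frac{L_k}{\lambda^k}\Bigr|\le\frac{C^{m+1}m!}{\lambda^m}.
\]
Here $L_0=g(0)$ and $|L_k|\le C^{k+1}k!$. Each $L_k$ is linear in $g(0),\dots,g^{(2k)}(0)$, with
coefficients that are universal polynomials in $1/p''(0),p'''(0),\dots$.
\end{lemma}

\begin{proof}
Define $w=v+O(v^2)$ by $p(v)=p''(0)w^2/2$. For small $\rho$ the inverse $v(w)$ exists on
$|w|<4\rho$, where $G(w)=g(v(w))v'(w)$ is bounded by $C$. The image of $[-\rho,\rho]$ has endpoints
$\pm\rho+O(\rho^2)$, and near them $\Re(p''(0)w^2)\ge c$. Replacing this image by $[-\rho,\rho]$
therefore costs $Ce^{-c\lambda}\le C^{m+1}m!\lambda^{-m}$.

The Taylor polynomial of $G$ of degree $2m-1$ differs from $G\mathbf 1_{[-\rho,\rho]}$ by at most
$C^{m+1}w^{2m}$ on all of $\mathbb R$. Gaussian integration gives the expansion, with
$L_k=G^{(2k)}(0)/\bigl(k!\,(2p''(0))^k\bigr)$. Cauchy's estimate bounds $L_k$.
\end{proof}

The terms $L_k\lambda^{-k}$ depend only on $\lambda p$ and $g$, and they do not change under a
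dilation of the variable $v$.

\begin{lemma}\label{moment}
Suppose that the disc of radius $r$ about $\xi$ lies in the strip and that
$|\Phi''|\le D\Re\Phi''(\xi)$ on it. Put $\lambda=r^2\Re\Phi''(\xi)$ and $s=\Phi'(\xi)$. If $\lambda$ is
large enough in terms of $D$, then $M(s)\ne0$ and
\begin{equation}
\frac1{M(s)}=\sqrt{\frac{\Phi''(\xi)}{2\pi}}\;e^{\Phi(\xi)-s\xi}\,g(\xi),\qquad
\Bigl|g(\xi)-\sum_{k<m}\frac{g_k(\xi)}{N^k}\Bigr|\le\frac{C^{m+1}m!}{\lambda^m}\label{Masy}
\end{equation}
for all $m\ge0$, with $C=C(D)$. Here $g_0=1$, the $g_k$ are universal polynomials in
$1/\varphi'',\varphi''',\dots$, and $|g_k(\xi)|N^{-k}\le C^{k+1}k!\lambda^{-k}$.
\end{lemma}

\begin{proof}
The horizontal derivative of $\Re(s\xi'-\Phi(\xi'))$ is $\Re s-\Re\Phi'(\xi')$. Since $\Re s\in I$,
Lemma \ref{dist} shows that the integrand of $M(s)$ decays exponentially at both ends of each closed
substrip. We may thus integrate along any horizontal line in the strip. On the line through $\xi$,
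\[
M(s)=e^{s\xi-\Phi(\xi)}\int_{\mathbb R}e^{-R(v)}dv,\qquad R(v)=\Phi(\xi+v)-\Phi(\xi)-v\Phi'(\xi).
\]
Apply Lemma \ref{laplace} to $p(v)=R(rv)/\lambda$. The function $\Re p$ is convex on the whole real
line, so $\Re p(v)\ge c|v|/\rho$ for $|v|\ge\rho$, and the tails are exponentially small in $\lambda$.
Hence $F=\sqrt{\Phi''(\xi)/2\pi}\int e^{-R}dv$ satisfies $F=\sum_{k<m}F_k+F^{(m)}$, where $F_0=1$ and
\[
|F_k|,\ |F^{(k)}|\le C_1^kk!\lambda^{-k}\qquad(k\ge1).
\]
In particular $|F|\ge1/2$ for large $\lambda$.

Define $G_0=1$ and $G_k=-\sum_{j<k}G_jF_{k-j}$. Induction, with $j!(k-j)!\le k!$, gives
$|G_k|\le(2C_1)^kk!\lambda^{-k}$. For $m\ge1$,
\[
\Bigl|1-F\sum_{k<m}G_k\Bigr|=\Bigl|\sum_{k<m}G_kF^{(m-k)}\Bigr|\le(2C_1)^mm!\lambda^{-m}.
\]
Take $g=1/F$ and $g_k=N^kG_k$.
\end{proof}

For $|\eta|\le\theta$ we may take $r=(\tau-\theta)/2$. Then $D$ depends only on $\kappa'$, and
$\lambda\asymp\Lambda(t)$. So, when $\Lambda(t)$ is large enough, (\ref{Masy}) holds with $\Lambda(t)$ in
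place of $\lambda$, and by (\ref{H})
\begin{equation}
|f(s)|\le C\,\Phi''(t)^{1/2}\,e^{H(\sigma,\eta)-\omega(y-\eta)} .\label{fbound}
\end{equation}

Call a bounded interval $[a,b]\subset[x_0,x_1]$, $a<b$, \emph{admissible} if $\Lambda\ge\Lambda_0$ on
it, where $\Lambda_0\ge1$ is the constant of the next lemma. Let $A$ be the largest point of
$\mathbb Z+\frac12$ with $A\le\Phi'(a)$, and $B$ the smallest with $B\ge\Phi'(b)$. Let $\Gamma(\eta)$ be
the path that goes vertically from $A$ to $s(A,\eta)$, follows the \emph{arc}
$\sigma\mapsto s(\sigma,\eta)$ to $s(B,\eta)$, and returns vertically to $B$.

\begin{lemma}\label{sum}
If $\Lambda_0=\Lambda_0(\kappa')$ is large enough and $[a,b]$ is admissible, then $A,B\in I$,
$a-\tau\le t_A\le a$ and $b\le t_B\le b+\tau$. On
$\Omega=\{s(\sigma,\eta):A\le\sigma\le B,\ |\eta|\le\theta\}$ the function $M$ has no zeros and
(\ref{fbound}) holds. For every $u\in\mathbb C$,
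\begin{equation}
\sum_{A<j<B}f(j)=\int_A^Bf(s)\,ds+\sum_\pm\int_{\Gamma(\pm\theta)}\frac{f(s)\,ds}{e^{\mp2\pi is}-1},
\label{AP}
\end{equation}
and $|e^{\mp2\pi is}-1|\ge\frac12e^{2\pi|\omega|}$ on $\Gamma(\pm\theta)$.
\end{lemma}

\begin{proof}
We have $\Phi'(a)-\Phi'(a-\tau)\ge c\Lambda_0/\tau\ge1$, and similarly at $b$. By (\ref{vert}),
$\Lambda(t)\ge c\Lambda_0$ on $\Omega$, so Lemma \ref{moment} applies there. Apply the residue theorem to
$f(s)/(e^{2\pi is}-1)$ on $\partial\Omega$. On the upper half write
$(1-e^{2\pi is})^{-1}=1+(e^{-2\pi is}-1)^{-1}$, and move the integral of the first term to the real axis.
This is (\ref{AP}). On the vertical sides, $|e^{\mp2\pi is}-1|=1+e^{2\pi|\omega|}$. On the arcs,
$|\omega|\ge c\Lambda_0/\tau\ge1$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{P1}

Take $\kappa'=(1+\kappa)/2$. By conjugation we may assume $y\ge0$. Write $\Lambda=\Lambda(x)$ and
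$\mathcal B=\Phi''(u)e^{\Phi(u)}$. In Parts I and II, $[a,b]$ is any admissible interval with $a<x<b$. It
is chosen in Part III.

\medskip
\noindent\textbf{I. Estimate of the remainders.}
Every integer strictly between $\Phi'(a)\ge0$ and $\Phi'(b)\le N$ occurs both in $S_N$ and in the sum
(\ref{AP}). By Lemma \ref{tail}, the two sums differ by at most $C(W(a)+W(b))$.

Move the first integral in (\ref{AP}) to $\Gamma(y)$, on which $\omega(y-\eta)\ge0$. On
$\Gamma(\pm\theta)$ we have $|y-\eta|\le2\kappa'\pi$. By (\ref{fbound}) and Lemma \ref{sum}, on all three
paths the integrand is bounded by
\[
C\,\Phi''(t)^{1/2}e^{H(\sigma,\eta)} .
\]
By (\ref{vert}) and (\ref{Hv}), each vertical side at $A$ contributes at most
\[
C\Phi''(a)^{3/2}e^{T(t_A)}\int_{\mathbb R}e^{-c\Phi''(a)\eta^2}d\eta\le CW(a),
\]
because $t_A\le a<x$. Likewise, each side at $B$ contributes at most $CW(b)$.

On the arcs $|ds|\le C\Phi''(t)dt$. By (\ref{Hh}) and Lemma \ref{arc}, the arcs of $\Gamma(\pm\theta)$
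contribute at most $C\Phi''(x)e^{\Re\Phi(x+i\theta)}$. The function $\eta\mapsto\Re\Phi(x+i\eta)$ is even,
with second derivative at most $-c\Phi''(x)$. Hence $\Re\Phi(x+i\theta)\le\Re\Phi(u)-c\Lambda$, and these
two arcs contribute at most $C|\mathcal B|e^{-c\Lambda}$.

\medskip
\noindent\textbf{II. The method of steepest descents.}
The arc of $\Gamma(y)$ is $s=\Phi'(t+iy)$, $a'\le t\le b'$, where $|a'-a|$ and $|b'-b|$ are at most
$C\tau$. Let $r=(\kappa'-\kappa)\tau$. For $\Lambda_0$ large, (\ref{Masy}) and (\ref{fbound}) hold on the
disc $|\xi-u|<r$, with $\lambda\asymp\Lambda$. There, with $\xi=u+v$,
\begin{gather}
f(s)\,ds=\mathcal B\,\sqrt{\frac{\Phi''(u)}{2\pi}}\;e^{-P(v)}
\Bigl(\frac{\varphi''(u+v)}{\varphi''(u)}\Bigr)^{3/2}g(u+v)\,dv,\label{local}\\
P(v)=\int_0^vv'\,\Phi''(u+v')\,dv' .\notag
\end{gather}
Lemma \ref{laplace} applies to $p(v)=P(rv)/\Lambda$, with $D$ depending only on $\kappa$. Let
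$J=[x-\rho r,x+\rho r]$, with the resulting $\rho$.

We replace $[a',b']$ by $J$. By Lemma \ref{arc}, the part $[a',b']\setminus J$ contributes at most
$C|\mathcal B|e^{-c\Lambda}$. Suppose that $J'=J\cap(-\infty,a')$ is not empty. Then $x-a\le C\tau$, so
$\Phi''(x)\asymp\Phi''(a)$. On $J'$ we have $\sigma<A$, and (\ref{Hv}) gives
$H(\sigma,y)\le T(a)-c\Phi''(x)y^2$. By Lemma \ref{arc}, the integral over $J'$ is at most
\begin{equation}
CW(a)\,e^{-c\Phi''(x)y^2}.\label{gain}
\end{equation}
The part of $J$ to the right of $b'$ is bounded in the same way, with $W(b)$.

In the integral of (\ref{local}) over $J$, expand $g$ to $m$ terms by (\ref{Masy}). Apply Lemma
\ref{laplace} with $m-k$ terms to the part containing $g_k$, and with no terms to the remainder. Since
$k!(m-k)!\le m!$, the integral equals
\[
\mathcal B\Bigl(1+\sum_{k=1}^{m-1}b_k(u)N^{-k}+O\bigl(C^{m+1}m!\Lambda^{-m}\bigr)\Bigr).
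\]
This defines the $b_k$. Their form and their bounds follow from Lemmas \ref{laplace} and \ref{moment}.
The power of $N$ cancels from the bound on $b_k$, which therefore holds for all $N$. As
$e^{-c\Lambda}\le m!(c\Lambda)^{-m}$, we have shown that
\begin{equation}
\Bigl|E_N-\sum_{k=1}^{m-1}\frac{b_k(u)}{N^k}\Bigr|
\le\frac{C^{m+1}m!}{\Lambda^m}+C\,\frac{W(a)+W(b)}{|\mathcal B|}.\label{almost}
\end{equation}

\medskip
\noindent\textbf{III. Choice of the interval.}
The constant $\Lambda_0$ is now fixed. If $1\le\Lambda\le\Lambda_0$, Lemma \ref{tail} gives
$|S_N(u)|\le C\Phi''(x)e^{\Phi(x)}\le C|\mathcal B|$, and (\ref{E}) holds with a larger $C$.

Let $\Lambda>\Lambda_0$. Take for $[a,b]$ the largest interval in $[x_0,x_1]$ that contains $x$ and on
which $\Lambda(\cdot)\ge\Lambda_0$. It is bounded, because $\varphi''(-\infty)=0$ when $x_0=-\infty$, by
the proof of Lemma \ref{dist}. If an endpoint is an edge $x_\nu$, then
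\[
W(x_\nu)/|\mathcal B|\le C\,\frac{\varphi''(x_\nu)}{\varphi''(x)}\,e^{-Nd_\nu(u)},
\]
which is a term of (\ref{E}).

Otherwise the endpoint, say $a$, satisfies $\Lambda(a)=\Lambda_0$. Put $L=|x-a|/\tau$. By
(\ref{harnack}),
\[
|\Re\Phi(a+iy)-\Phi(a)|\le C,\qquad|\Re\Phi'(a+iy)-\Phi'(a)|\le C/\tau .
\]
Hence (\ref{Hh}) gives $T(a)\le\Re\Phi(u)-q_y(a)+C(1+L)$. Since $\Lambda(\cdot)\ge1$ between $a$ and $x$,
we have $q_y(a)\ge cL^2$. We also have $q_y(a)\ge c\Lambda-C$: for $L>1$ this is Lemma \ref{arc}, and for
$L\le1$ it holds because $\Lambda\le C\Lambda_0$. Averaging the two lower bounds, we get
$T(a)\le\Re\Phi(u)-c\Lambda+C$. Since $\Phi''(a)\le\Phi''(x)$, it follows that
$W(a)\le C|\mathcal B|e^{-c\Lambda}$. This is absorbed by the first term of (\ref{almost}).
\hfill$\Box$

\section{Proof of Theorem \ref{exact}}\label{P2}

From now on, constants may depend on $V$ and on the compact set in which $u$ varies. We may assume
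$c\le y\le\kappa\tau$. Take $b=x_1$, so that $B=N+\frac12$. If $x_0$ is finite take $a=x_0$. Then
$A=-\frac12$, and $S_N$ is the sum (\ref{AP}) minus $f(0)$.

Let $x_0=-\infty$. Then $t\mapsto\Re\varphi(t+iy)$ is strictly increasing by Lemma \ref{dist}, and it
differs from $\varphi(t)$ by $O(\varphi''(t))=o(1)$ as $t\to-\infty$. Hence
$\Re\varphi(u)>\inf_{\mathbb R}\varphi$. By convexity, for every real $t$,
\begin{equation}
T(a)/N\le\varphi(t)+\varphi'(a)(x-t)\longrightarrow\varphi(t)\qquad(a\to-\infty).\label{far}
\end{equation}
We can therefore fix $a$, smaller than $x_1$ and than all the $x$ concerned, such that
$T(a)\le\Re\Phi(u)-cN$. For $x\ge x_1$ we also have $T(a)\le N\ell_1(x)-cN$, by strict convexity. The
omitted terms and the sides at $A$ contribute $O(W(a))$, which is absorbed by the errors in
(\ref{three}).

In both cases $[a,b]$ is admissible for large $N$, and $\Phi''(t)\asymp N$ on $\Omega$. We use
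(\ref{AP}), with the first integral moved to $\Gamma(y)$.

\medskip
\noindent\textbf{I. The arcs.}
If $x_0<x<x_1$, Section \ref{P1} shows that the three arcs contribute $\mathcal B(1+O(1/N))$ plus the
terms (\ref{gain}), which are now $O(e^{-cN}(W(a)+W(b)))$. If $x\ge x_1$, then (\ref{Hv}) and the
monotonicity of $T$ give $H\le N\ell_1(x)+O(1)-cN$ on all three arcs. If $x\le x_0$, the same holds with
$\ell_0$. So the arcs give the first term of (\ref{three}), within the stated errors.

\medskip
\noindent\textbf{II. The vertical sides.}
By Lemma \ref{moment},
\[
f(\nu N)=\sqrt{N\varphi''(x_\nu)/2\pi}\;e^{N\ell_\nu(u)}\bigl(1+O(1/N)\bigr).
\]
The three sides at $B$ have length of order $N$, and on them the integrands are
$O(|f(N)|e^{-c|\omega|})$. On $\Gamma(\pm\theta)$ this follows from $|y-\eta|\le2\kappa'\pi$. On
$\Gamma(y)$ it follows from
\[
H(B,0)-H(B,\eta)+\omega(y-\eta)\ge c\,\omega\eta+\omega(y-\eta)\ge c\,\omega y .
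\]
As a function of $s$, the exponent $\Phi(\xi)+s(u-\xi)$ has derivative $u-\xi$ and second derivative
$-1/\Phi''(\xi)=O(1/N)$. So, with $v=u-x_1$ and $|\omega|\le\sqrt N$,
\[
f(B+i\omega)=f(N)\,e^{(1/2+i\omega)v}\bigl(1+O((1+\omega^2)/N)\bigr).
\]
Up to $O(|f(N)|/N)$, the three sides therefore add up to
\[
-if(N)e^{v/2}\int_{\mathbb R}\frac{e^{i\omega v}}{1+e^{-2\pi\omega}}\,d\omega
=\frac{f(N)e^{v/2}}{2\sinh(v/2)}=\frac{f(N)}{1-e^{-v}} .
\]
The integral is a beta integral in the variable $e^{-2\pi\omega}$, and it converges because
$0<\Im v<2\pi$. If $x_0$ is finite, the sides at $A$ give in the same way
$-f(0)e^{-v/2}/(2\sinh(v/2))$, now with $v=u-x_0$. Subtracting $f(0)$ leaves $-f(0)/(1-e^{-v})$. This
proves (\ref{three}).

\medskip
\noindent\textbf{III. The domain of validity.}
Let $y\ne0$ and $d=\min_\nu d_\nu(u)$. After division by $\mathcal B$, the sum over $\nu$ in
(\ref{three}) has modulus
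\[
N^{-1/2}e^{-Nd}\bigl(|c_0+c_1e^{iNy}|+o(1)\bigr),
\]
where the constants $c_0,c_1$ are not both zero. Since $e^{iy}\ne1$, the last factor does not tend to
zero. Thus $E_N$ is unbounded if $d<0$, and $1+E_N\to\chi(x)$ if $d\ge0$.

Let $y=0$ and $x\ne x_0,x_1$. Then $d_\nu(x)>0$ by strict convexity. If $x_0<x<x_1$, Theorem \ref{main}
gives $E_N\to0$. Otherwise Lemma \ref{tail}, applied at the nearer edge, gives $S_N(x)\le CW(x_\nu)$, and
so $E_N\to-1$. \hfill$\Box$

\section{Proof of Theorem \ref{caustic}}\label{P3}

Here $\tau=\pi/\alpha<\pi$. Since $\Re\varphi''>0$ on the lower half of a disc about $u_*$, the zero at
$u_*$ is simple and $\varphi'''(u_*)=i\beta$ with $\beta>0$. Put $s_*=\varphi'(u_*)$, and note that
$\Im s_*>0$. The functions $H$, $T$ and $W$ are formed with $x=x_*$.

Take $b=x_1$, and $a=x_0$ if this is finite. Otherwise take $a<x_*$ fixed and so negative that
$T(a)\le\Re\Phi(u_*)-cN$, which (\ref{far}) allows. In either case the hypothesis gives
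\begin{equation}
T(a),\ T(b)\le\Re\Phi(u_*)-cN .\label{ends}
\end{equation}
For $0<\eta<\tau$ and $\sigma=\Re\Phi'(x_*+i\eta)$ we have
$\Re\Phi(u_*)\le\Re\Phi(x_*+i\eta)=H(\sigma,\eta)\le T(t_\sigma)$. By (\ref{ends}), $t_\sigma$ stays in a
compact subinterval of $(a,b)$. Letting $\eta\to\tau$, we find $\varphi'(a)<\Re s_*<1$.

\medskip
\noindent\textbf{I. The moment function near $Ns_*$.}
Write $s=Ns_*+p/\varepsilon$ and
\[
m_N(p)=\frac{M(s)\,e^{\Phi(u_*)-su_*}}{2\pi\varepsilon}.
\]
Compute $M(s)$ on the line $u_*+\varepsilon w$, $w\in\mathbb R-i$. The normalized exponent tends to
$pw-iw^3/3$, locally uniformly in $p$ and $w$. Along the line its real part is concave, and the real part
of the limit is a quadratic with leading term $-(\Re w)^2$. For bounded $p$ and large $N$, the integrand is
therefore dominated by $Ce^{-|w|}$. It follows that
\begin{equation}
m_N(p)\longrightarrow\frac1{2\pi}\int_{\mathbb R-i}e^{pw-iw^3/3}dw=\Ai(ip)\label{airy}
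\end{equation}
locally uniformly. The zeros of the limit are the simple zeros $p=i\mathfrak a_k$.

Next, as $\xi\to u_*$,
\begin{align*}
\varphi'(\xi)-s_*&=\tfrac12i\beta(\xi-u_*)^2(1+o(1)),\\
\varphi(\xi)+\varphi'(\xi)(u_*-\xi)-\varphi(u_*)&=-\tfrac13i\beta(\xi-u_*)^3(1+o(1)).
\end{align*}
Fix $h>0$ small, with $\Re s_*\pm2h\in(\varphi'(a),1)$. Let $0<|p|\le2hN\varepsilon$ and
$-\pi-\frac1{10}\le\arg p\le\frac1{10}$. By the first relation, $s=\Phi'(\xi)$ for a point $\xi$ of the
strip with
\[
|\xi-u_*|\asymp\varepsilon|p|^{1/2},\qquad
\bigl|\arg(\xi-u_*)-\tfrac12\arg p+\tfrac\pi4\bigr|\le\tfrac1{20}.
\]
There $\Re\varphi''(\xi)\asymp|\xi-u_*|$. Lemma \ref{moment} applies with $r=|\xi-u_*|/4$, a fixed $D$, and
$\lambda\asymp|p|^{3/2}$. Thus $m_N(p)\ne0$ in this region once $|p|$ exceeds a constant.

Fix $p_0\in(\mathfrak a_1,\mathfrak a_2)$. If $0\le\Im p\le p_0$ and $|p|$ is large, then $\arg(\xi-u_*)$
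is within $\frac1{10}$ of $-\pi/4$ or of $-3\pi/4$. The second relation above and Lemma \ref{moment} give
\begin{equation}
\Re\bigl(\Phi(\xi)+s(u_*-\xi)-\Phi(u_*)\bigr)\le-c|p|^{3/2},\qquad
\frac1{|m_N(p)|}\le Ce^{-c|p|^{3/2}}\label{decay}
\end{equation}
for $0\le\Im p\le p_0$ and $C\le|\Re p|\le hN\varepsilon$.

Let $\mathcal L$ be the horizontal segment from $s_-=N(s_*-h)$ to $s_+=N(s_*+h)$. For large $N$, the
function $M$ has no zeros in the closed rectangle between $\mathcal L$ and the real axis. Within distance
$2hN$ of $Ns_*$, this follows from (\ref{airy}) for bounded $p$, and from the above for large $p$. The image
of the strip under $\varphi'$ contains, with each point, the vertical segment joining it to $\mathbb R$. So
the rest of the rectangle, divided by $N$, lies in a compact subset of that image, and Lemma \ref{moment}
applies there.

\medskip
\noindent\textbf{II. Reduction to the segment $\mathcal L$.}
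Write $s_\pm=s(\sigma_\pm,\eta_\pm)$. The heights $\eta_\pm<\tau$ do not depend on $N$. We use (\ref{AP})
with a fixed $\theta\in(\max(\eta_+,\eta_-,\tau/2),\tau)$, to be chosen close to $\tau$. Deform $[A,B]$ into
the path that follows $\Gamma(\theta)$ for $\sigma\notin(\sigma_-,\sigma_+)$, follows $\mathcal L$ in
between, and has vertical connections at $\sigma_\pm$. By Part I and Lemma \ref{sum}, no pole is crossed.

First let $u=u_*$. We claim that all the integrands off $\mathcal L$ are $O(e^{\Re\Phi(u_*)-cN})$. There are
four kinds of pieces.

$(a)$ On the vertical sides at $A$ and $B$, the claim follows from (\ref{fbound}), (\ref{Hv}) and
(\ref{ends}), as in Section \ref{P1}.

$(b)$ On the arcs of $\Gamma(\pm\theta)$ in the last two integrals of (\ref{AP}), the exponent is at most
$\Re\Phi(x_*+i\theta)-(2\pi-2\tau)|\omega|$. Here $|\omega|\ge\omega(\sigma,\tau/2)\ge c_1N$, with $c_1$
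independent of $\theta$. This is enough for $\theta$ close to $\tau$.

$(c)$ By (\ref{decay}), at $s_\pm$ the exponent $H-\omega(\tau-\eta)$ is at most $\Re\Phi(u_*)-2c_2N$, with
$c_2$ independent of $\theta$. Its derivative in $\omega$ at fixed $\sigma$ is $-(\tau-\eta)<0$. So the same
bound holds on the vertical connections.

$(d)$ Since $\partial_\eta H=-\omega$ and $\omega$ increases with $\eta$, the bound in $(c)$ gives
\[
H(\sigma_\pm,\theta)\le H(\sigma_\pm,\eta_\pm)-(\theta-\eta_\pm)N\Im s_*\le\Re\Phi(u_*)-c_2N
\]
for $\theta$ close to $\tau$. The concave function $H(\cdot,\theta)$ has its maximum at
$\Re\Phi'(x_*+i\theta)$, which then lies in $(\sigma_-,\sigma_+)$. So this bound persists on the two remaining
pieces of arc, where the exponent is at most $H$.

This proves the claim. The terms by which $S_N$ differs from the sum (\ref{AP}) have $0\le j\le\Phi'(a)$, and
the sum of their moduli obeys the same bound, by Lemma \ref{tail}.

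On all these paths and terms $|s|\le CN$. Passing from $u_*$ to $u$ therefore multiplies the bounds by at most
$e^{CN|u-u_*|}$. Hence, uniformly in a fixed small neighbourhood of $u_*$,
\begin{equation}
e^{-N\ell_*(u)}S_N(u)=\frac1{2\pi\varepsilon^2}\int_{-hN\varepsilon}^{hN\varepsilon}
\frac{e^{p(u-u_*)/\varepsilon}}{m_N(p)}\,dp+O(e^{-cN}).\label{reduced}
\end{equation}

\medskip
\noindent\textbf{III. Conclusion.}
Part $(i)$ follows from (\ref{reduced}), (\ref{airy}) and (\ref{decay}) by dominated convergence.

For part $(ii)$, put $u=u_*+i\vartheta$ and move the segment in (\ref{reduced}) up to $\Im p=p_0$. By
(\ref{airy}), (\ref{decay}) and Hurwitz's theorem, exactly one zero $p_N$ of $m_N$ is crossed. It satisfies
$p_N\to i\mathfrak a_1$, and $m_N'(p_N)$ has a nonzero limit. The two short sides contribute $O(e^{-cN})$,
since $(N\varepsilon)^{3/2}\asymp N$. So the integral equals
\[
\frac{2\pi i\,e^{ip_N\vartheta/\varepsilon}}{m_N'(p_N)}+O(e^{-p_0\vartheta/\varepsilon}),
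\]
and (\ref{creep}) follows. Finally, for small $\vartheta$,
\[
\Re(\varphi-\ell_*)(u)=\beta\vartheta^3/6+O(\vartheta^4)>0,
\]
while $\Re\ell_*(u)>\ell_\nu(x_*)$ by continuity. This gives the last assertion. \hfill$\Box$

\appendix

\section{Proof of Corollary \ref{power}}

Here $\varphi(u)=e^{\alpha u/2}$, $x_0=-\infty$ and $Y=\varphi'(u)$. One computes
\[
\Lambda(x)=\frac{\pi^2}4\,n,\qquad\frac{\varphi''(x_1)}{\varphi''(x)}=\frac1{|Y|},\qquad
\ell_1(x)=\frac2\alpha\log|eY|,\qquad d_1(u)=-\frac2\alpha\log\bigl|Ye^{1-Y}\bigr| .
\]
We claim that $b_k=0$ for $k\ge1$. By the dilation invariance noted after Lemma \ref{laplace}, it suffices to
take $\alpha=2$. Then $1+E_N=e^{-N\zeta}\sum_{j<N}(N\zeta)^j/j!$, so $E_N$ is exponentially small for fixed
$0<\zeta<1$. By (\ref{E}), the $b_k$ vanish for $u<0$, and hence identically. Part $(i)$ now follows from
Theorem \ref{main} and Remark \ref{opt}, and part $(ii)$ from Theorem \ref{exact}.

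For part $(iii)$, put $\gamma=2/\alpha\in(0,2)\setminus\{1\}$ and $X=N^\gamma\zeta$. Since
$M(j)=\gamma N^{-\gamma j}\Gamma(\gamma j)$,
\[
\sum_{j\ge1}f(j)=\frac X\gamma\,\mathsf E_{\gamma,\gamma}(X),\qquad
\mathsf E_{\gamma,\gamma}(X)=\sum_{k\ge0}\frac{X^k}{\Gamma(\gamma k+\gamma)} .
\]
On each ray with $\pi\gamma/2<|\arg X|\le\pi$, the Mittag--Leffler function satisfies
\cite[Theorem 1.4]{Po}
\[
\mathsf E_{\gamma,\gamma}(X)=-\frac{X^{-2}}{\Gamma(-\gamma)}+O(|X|^{-3}),\qquad|X|\to\infty .
\]
By Lemma \ref{tail}, the terms with $j>N$ add up to $O(Ne^{N\ell_1(x)})$, which is exponentially small when
$|Y|<1/e$. Therefore
\[
S_N(u)=-\frac{1+o(1)}{\gamma\,\Gamma(-\gamma)\,N^\gamma\zeta},
\]
with a nonzero coefficient. The main term of (\ref{bulk}) is exponentially small, because
$\Re\zeta^{\alpha/2}<0$ in the stated range of angles. \hfill$\Box$

\section{Proof of Corollary \ref{sym}}

The new potential corresponds to
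\[
\varphi_\mu(u)=\mu\,\psi(u-x_*)+u/2,\qquad\psi(v)=\varphi(x_*+v)+\varphi(x_*-v).
\]
The function $\psi$ is even, $\Re\psi''>0$ in the strip, and $\psi'(\pm\infty)=\pm\infty$. So the potential
belongs to $\mathcal V_\alpha$. By Schwarz reflection, $\psi$ is holomorphic near $i\tau$, and
$\psi''(i\tau)=2\Re\varphi''(u_*)=0$.

The edges are $x_*\pm v_\mu$, where $\mu\psi'(v_\mu)=1/2$, and $v_\mu\to\infty$ as $\mu\to0$. The function
$\ell_0$ is the constant $\inf_{\mathbb R}\varphi_\mu$. For both edges,
\[
d_\nu(u_*)=\mu\Bigl(\psi(i\tau)-\psi(0)+\int_0^{v_\mu}v\,\psi''(v)\,dv\Bigr).
\]
The integral tends to infinity as $\mu\to0$, because $\int_0^\infty\psi''=\infty$. Hence $d_\nu(u_*)>0$ for
small $\mu$, which is the remaining hypothesis. For $V=|z|^\alpha$ take $x_*=0$, where
$\varphi''(i\pi/\alpha)=i\alpha^2/4$. \hfill$\Box$

\end{document}
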